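# FUNCTION VALUES CANNOT REPLACE JACOBIANS: DETERMINISTIC LOWER BOUNDS FOR MONOTONE VARIATIONAL INEQUALITIES ON HIGH-DIMENSIONAL POLYTOPES

Claude

*Autonomous unpublished manuscript*

We ask how many Jacobians are needed to solve a monotone variational inequality on a compact convex set if function values, Jacobian-vector products and exact linesearches are regarded as cheap. Let $H$ be the Lipschitz constant of the Jacobian in the norm defined by the feasible set. With $J$ Jacobians, the damped Josephy-Newton method reduces the gap to $2H/(J+2)$. We prove that on certain polytopes in $\Re^n$ no deterministic method improves this guarantee by more than an absolute factor, even with $M$ additional cheap operations, as long as $J+M+1\le cn^{1/9}$. On the standard simplex the same holds for $J+M+1\le c\ln n/\ln\ln n$. Without Jacobians, even affine problems require $\Omega(\sqrt{n/\ln n})$ cheap operations from a deterministic method at fixed accuracy on some polytopes, while $O(n^{2/3})$ suffice on every compact convex set. For $n\times n$ matrix games at fixed accuracy, deterministic methods need $\Omega(\ln n)$ matrix-vector products, which is sharp, and randomized methods need $\Omega(\ln n/\ln\ln n)$.

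KEY WORDS: Variational inequality, Josephy-Newton method, linesearch, oracle complexity, matrix game

## 1 INTRODUCTION

Let $C\subset\Re^n$ be a nonempty compact convex set, and let $F:\Re^n\to\Re^n$ be continuously differentiable and monotone on $C$. The problem $\mathrm{VIP}(F,C)$ asks for a point $x\in C$ with $\langle F(x),u-x\rangle\ge0$ for all $u\in C$. The accuracy of a point $x\in C$ is measured by
$$\mathrm{gap}(x)=\max_{u\in C}\langle F(x),x-u\rangle\qquad\text{or}\qquad \mathrm{wgap}(x)=\max_{u\in C}\langle F(u),x-u\rangle .$$
By monotonicity, $0\le\mathrm{wgap}\le\mathrm{gap}$. Our upper bounds concern the larger quantity and our lower bounds the smaller one.

The Josephy-Newton method [13] replaces $F$ by its linearization and solves the resulting affine problem. Its globalizations combine this expensive step with cheaper work. Marcotte and Dussault [18] minimize the gap along the Newton direction. Solodov and Svaiter [24] search along a regularized Newton direction until the trial point is acceptable for some proximal subproblem, and they arrange this search so that it needs only values of $F$. Their paper is our starting point. It raises the question of how much the cheap part of such a method can achieve. Can enough linesearches and function values reduce the number of Jacobians?

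When the constants of the problem are measured in the Euclidean norm, they can. The Newton proximal extragradient method [19] has the rate $J^{-3/2}$ after $J$ iterations, and the optimal rate is now known to be $J^{-5/2}$ [11, 26, 27]. But Jacobians can be reused over many steps [3, 25], learned by quasi-Newton updates [10], or avoided altogether by the extragradient method, whose complexity does not depend on $n$ [20]. Similarly, values and Jacobians can replace second derivatives of $F$ [1]. Methods for other norms [2, 20] require a strongly convex prox-function, and their bounds involve its range, which may grow with $n$.

The Josephy-Newton method itself involves no norm and is unaffected by affine changes of variables. We therefore measure $F$ relative to $C$. Let $L(F)$ and $H(F)$ be the smallest numbers such that
$$|\langle F'(x)d,d'\rangle|\le L(F),\qquad |\langle (F'(x)-F'(y))d,d'\rangle|\le \theta H(F)\tag{1}$$
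whenever $x,y\in C$, $\theta\ge0$, $x-y\in\theta(C-C)$ and $d,d'\in C-C$. These are the Lipschitz constants of $F$ and $F'$ in the norm with unit ball $C-C$. If $F$ is a gradient, Jacobians are still unnecessary, since the Frank-Wolfe method reaches gap $\varepsilon$ with $O(1+L(F)/\varepsilon)$ values on every $C$ [9]. We show that general monotone mappings behave in the opposite way.

A *method* knows $C$ and may perform arbitrary computations. It obtains information on $F$ by calls of two kinds, and finally returns a point of $C$.

- A *Jacobian call* at $x\in\Re^n$ returns $F(x)$ and $F'(x)$.
- A *line call* at $(x,d)\in\Re^n\times\Re^n$ returns the entire function $\tau\mapsto F(x+\tau d)$ and the vector $F'(x)^\top d$.

One line call thus provides a value, both Jacobian-vector products, and any exact or inexact linesearch. An iteration of [18] or [24] consists of one call of each kind. Deterministic quasi-Newton, Newton-Krylov and Jacobian-reuse methods also fit this model.

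Our main result is Theorem 4.3. For all $J$ and $M$ there is a polytope, of dimension polynomial in $J+M$, on which every deterministic method with $J$ Jacobian calls and $M$ line calls has worst-case error at least $c_0H/(J+1)$ over the mappings with $L(F),H(F)\le H$. *The constant $c_0$ is absolute, and the bound does not depend on $M$.* A standard simplex of larger dimension works too. The damped Josephy-Newton method attains this bound up to a constant factor. Hence a deterministic method whose total number of calls is bounded independently of $n$ must make $\Omega(H/\varepsilon)$ Jacobian calls to reach a small accuracy $\varepsilon$, however large that total is.

Some restriction on $M$ in terms of $n$ is necessary. For fixed $L$, $H$ and $\varepsilon$, Theorem 2.3 shows that $O(n^{2/3})$ line calls suffice on every $C$. Section 5 gives the lower bound $\Omega(\sqrt{n/\ln n})$ for deterministic Jacobian-free methods, already for affine skew-symmetric problems. It also shows that the factor $\ln n$ in the Mirror-Prox bound for matrix games [20] cannot be removed by any deterministic method. The earlier lower bounds for matrix-vector queries that we know [7, 16] do not grow with $n$ at fixed accuracy.

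Several ingredients are borrowed. Resisting oracles and extrema of linear functions with increasing offsets go back to [21], and smoothed versions appear in [6]. Chains of hidden directions for bilinear problems are used in [22], and smoothing by exponential perturbations is familiar from [14]. The underlying game is "guess the larger number"; see [8]. The new ingredients are convex sets on which this game can be hidden exactly (Section 3), and a monotone mapping in which an arbitrarily long stretch of the game is switched on at the price of a single step (Section 4).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_F$ for the Frobenius norm, $P_C$ for the orthogonal projection onto $C$, and $\mathbf 1$ for the vector of ones. The standard simplex in $\Re^n$ is $\Delta_n$. The letters $c,c_0,c_1,c_2$ denote positive absolute constants, and $c$ may change from line to line.

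## 2 UPPER BOUNDS

We first record what the Josephy-Newton method achieves. The estimate is elementary and parallels those for convex minimization in [5, 9]. It serves as the benchmark for Section 4.

**Algorithm 1.** *Choose $x^0\in C$ and $\sigma\ge0$. For $j=0,1,\dots$ do the following.*

1. Josephy-Newton subproblem. *With $F_j(z)=F(x^j)+F'(x^j)(z-x^j)$, find $z^j\in C$ such that $\langle F_j(z^j),z^j-u\rangle\le\sigma$ for all $u\in C$.*
2. Step. *Set $x^{j+1}=x^j+t_j(z^j-x^j)$, where either $t_j=2/(j+2)$ or $t_j\in[0,1]$ minimizes $\mathrm{gap}(x^{j+1})$.*

**Proposition 2.1.** *If $H(F)\le H$, then $\mathrm{gap}(x^J)\le 2H/(J+2)+\sigma$ for all $J\ge1$.*

*Proof.* The function $y\mapsto\max_{u\in C}\langle F_j(y),y-u\rangle$ is convex on $C$, because $F_j$ is affine and monotone there. It equals $\mathrm{gap}(x^j)$ at $x^j$ and is at most $\sigma$ at $z^j$. For $y=x^j+t(z^j-x^j)$ and $u\in C$, (1) gives $|\langle F(y)-F_j(y),y-u\rangle|\le Ht^2/2$. Therefore
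$$\mathrm{gap}(y)-\sigma\le(1-t)(\mathrm{gap}(x^j)-\sigma)+Ht^2/2 .$$
Take $t=2/(j+2)$. For $j=0$ the right-hand side is $H/2$. The induction step follows from $(j+1)/(j+2)^2\le1/(j+3)$. ∎

The subproblem can be solved without forming its matrix. We combine John's theorem with a quasi-Newton extragradient scheme whose rejected steps are charged to a Frobenius norm. This accounting is taken from [10, 15].

**Lemma 2.2.** *Let $T$ be affine and monotone on $C$, and let $L>0$ be a known bound on $L(T)$. For every $\sigma>0$, a point with gap at most $\sigma$ for $\mathrm{VIP}(T,C)$ can be found from at most $3(nL/\sigma)^{2/3}+2$ values of $T$.*

*Proof.* Passing to the affine hull and changing variables, we may assume that the Euclidean unit ball is the ellipsoid of least volume containing $C-C$. By John's theorem [12], $I=\sum_i\lambda_id_id_i^\top$ with $d_i\in C-C$, $\lambda_i>0$ and $\sum_i\lambda_i=n$. The matrix $A$ of $T$ therefore satisfies
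$$\|A\|_F^2=\sum_{i,j}\lambda_i\lambda_j\langle Ad_i,d_j\rangle^2\le n^2L^2 .$$
It also belongs to the closed convex cone $\mathcal K$ of matrices with positive semidefinite symmetric part.

Fix $\tau>0$, and start from $B=0$ and any $u\in C$. At each iteration, let $z$ solve the variational inequality on $C$ with the mapping $z\mapsto T(u)+(B+\tau I)(z-u)$. Compute $e=T(z)-T(u)-B(z-u)=(A-B)(z-u)$.

If $|e|>\tau|z-u|$, replace $B$ by the projection of $B+e(z-u)^\top/|z-u|^2$ onto $\mathcal K$. This reduces $\|A-B\|_F^2$ by at least $\tau^2$, so it happens at most $n^2L^2/\tau^2$ times.

Otherwise record $z$, and replace $u$ by $u^+=P_C(u-T(z)/\tau)$. For every $w\in C$,
$$\begin{aligned}
\langle T(z),u^+-w\rangle&\le\tfrac\tau2\big(|u-w|^2-|u^+-w|^2-|u-u^+|^2\big),\\
\langle T(z)-e,z-u^+\rangle&\le\tfrac\tau2\big(|u-u^+|^2-|u-z|^2-|z-u^+|^2\big),\\
\langle e,z-u^+\rangle&\le\tfrac\tau2\big(|u-z|^2+|z-u^+|^2\big),
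\end{aligned}$$
by the definitions of $u^+$ and $z$ and the bound on $e$. Adding gives $\langle T(z),z-w\rangle\le\frac\tau2(|u-w|^2-|u^+-w|^2)$. The left-hand side is convex in $z$, and $C$ has diameter at most one. Hence the average of $N$ recorded points has gap at most $\tau/(2N)$.

Each iteration uses two values of $T$. The choice $\tau=(n^2L^2\sigma)^{1/3}$, $N=\lceil\tau/(2\sigma)\rceil$ gives the assertion. ∎

Applying the lemma in Step 1 of Algorithm 1, with $\sigma=\varepsilon/2$ and $t_j=2/(j+2)$, we obtain the following.

**Theorem 2.3.** *Suppose that positive bounds $L\ge L(F)$ and $H\ge H(F)$ are known. On every compact convex $C\subset\Re^n$, a deterministic method finds a point with gap at most $\varepsilon$ using no Jacobian calls and at most $3(1+4H/\varepsilon)\big(1+(2nL/\varepsilon)^{2/3}\big)$ line calls.*

## 3 SETS OF LARGE DEPTH

The lower bounds use a single property of the feasible set. Call $s\in\Re^k$ a *staircase* if $1\ge s_1\ge\dots\ge s_k\ge0$.

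Consider the following game. An opponent presents subspaces $V_1\subset\dots\subset V_k$ of $\Re^n$ one at a time, each of dimension at most $2k$. After seeing $V_i$ we must choose a vector $f_i$ orthogonal to it. At the end we set
$$\xi(x)=(\langle f_1,x\rangle,\dots,\langle f_k,x\rangle).$$
We say that $C$ has *depth $k$ at tolerance $\eta$* if we can always ensure that

(D1) for every $x\in C$ there is a staircase $s$ with $|\xi(x)-s|\le\eta$;

(D2) there is $x^*\in C$ with $|\xi(x^*)-\mathbf 1|\le\eta$.

For a polytope it is enough to verify (D1) at the vertices.

**Lemma 3.1.** *If $0<\eta\le1$ and $n\ge2k(4/\eta)^k$, then $\Delta_n$ has depth $k$ at tolerance $\eta$.*

*Proof.* Let $S_0=\{1,\dots,n\}$. Given $S_{i-1}$ and $V_i$, consider the polytope of vectors that are supported on $S_{i-1}$, are orthogonal to $V_i$, and have coordinates in $[-\eta,1]$. It contains $0$, so it has a vertex $f_i$ whose coordinates have a nonnegative sum. Let $S_i$ be the set of coordinates at which $f_i$ equals $1$.

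Since $f_i$ is a vertex, at most $2k$ of its coordinates in $S_{i-1}$ lie strictly between $-\eta$ and $1$. Hence $|S_i|+2k\ge\eta(|S_{i-1}|-|S_i|-2k)$, which implies $|S_i|\ge\eta|S_{i-1}|/2-2k$. By induction, $|S_i|\ge2k(4/\eta)^{k-i}$.

In particular $S_k\neq\emptyset$, and a vertex of $\Delta_n$ indexed by $S_k$ has $\xi=\mathbf 1$. At a vertex indexed by $S_{i-1}\setminus S_i$, the vector $\xi$ consists of $i-1$ ones, then a number in $[-\eta,1]$, then zeros. ∎

On other polytopes the depth is a power of the dimension.

**Lemma 3.2.** *If $n\ge3$ and $32k\sqrt{(\ln n)/n}\le\eta\le1$, then some polytope in $\Re^n$ has depth $k$ at tolerance $\eta$.*

*Proof.* Consider the words of length $1,\dots,k$ over $n$ letters, and write $a|i$ for the prefix of $a$ of length $i$. To each word $v$ attach an independent Gaussian vector $g_v\in\Re^n$ with mean zero and covariance $I/n$. Let $C$ be the convex hull of the points
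$$X_a=g_{a|1}+\dots+g_{a|k},\qquad a\text{ a word of length }k .$$

For $p\le n$, all singular values of an $n\times p$ matrix with such columns lie within $\sqrt{p/n}+\tau$ of $1$, except with probability at most $2e^{-n\tau^2/2}$ [4, Theorem II.13]. Take $\tau^2=8k(\ln n)/n$ and put $\rho=5\sqrt{k(\ln n)/n}\le1$. A union bound over at most $2n^{2k}$ matrices shows that the vectors can be fixed with two properties.

(i) For any words $a,b$ of length $k$, the Gram matrix of the vectors attached to the distinct prefixes of $a$ and $b$ is within $3\rho$ of the identity in the spectral norm.

(ii) For every word of length less than $k$, including the empty word, $\sum_vg_vg_v^\top\preceq9I$, where $v$ runs over its $n$ one-letter extensions.

By (i), $|X_a|^2\le4k$. Moreover, the vector $(\langle g_{b|i},X_a\rangle)_{i=1}^k$ is within $3\rho\sqrt k=15k\sqrt{(\ln n)/n}$ of the staircase whose $i$-th entry is $1$ if $a|i=b|i$ and $0$ otherwise.

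We choose a word $b$ letter by letter and answer
$$f_i=g_{b|i}-y_i,\qquad y_i=P_{V_i}(g_{b|i}).$$
The letters are chosen so that $Y_i=\sum_{l\le i}y_ly_l^\top$ stays small. Put $\lambda=n/(36k)$. By (ii), the $n$ candidates $y$ for $y_i$ satisfy $\sum yy^\top\preceq 9P_{V_i}$. Thus $\sum|y|^2\le18k$, and at least half of the candidates have $\lambda|y|^2\le1$. Among these, one satisfies
$$y^\top e^{\lambda Y_{i-1}}y\le(18/n)\operatorname{tr}e^{\lambda Y_{i-1}},$$
and we select it. We have $e^{\lambda yy^\top}\preceq I+2\lambda yy^\top$. The Golden-Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, then gives
$$\operatorname{tr}e^{\lambda Y_i}\le(1+1/k)\operatorname{tr}e^{\lambda Y_{i-1}} .$$
Consequently $\operatorname{tr}e^{\lambda Y_k}\le en$, and the largest eigenvalue of $Y_k$ is at most $72k(\ln n)/n$. For every $a$ it follows that
$$\Big(\sum_i\langle y_i,X_a\rangle^2\Big)^{1/2}\le17k\sqrt{(\ln n)/n}.$$
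Adding the two errors proves (D1), and also (D2) with $x^*=X_b$. ∎

## 4 THE NUMBER OF JACOBIANS

The hard mapping is modelled on $\sum_i(\xi_i-\xi_{i-1})f_i$ with $\xi_0=1$. A line call uncovers one more vector $f_i$ of this affine mapping, but a Jacobian call uncovers all of them. We shall replace $\xi_i$ by a running minimum with increasing offsets, which makes the mapping locally independent of the later vectors. The offset will increase only at the times of Jacobian calls. This is why $H(F)$ will be of order $J$ and not $J+M$.

The offsets are random, and taking expectations makes the mapping differentiable. Fix $\delta>0$, let $E_1,E_2,\dots$ be independent standard exponential variables, and set
$$\zeta_0=0,\qquad \zeta_j=\zeta_{j-1}+\delta(1+E_j).$$

**Lemma 4.1.** *For every $p$, the function $\mu(y)=\mathbb E\min_{0\le j\le p}(y_j+\zeta_j)$ is differentiable on $\Re^{p+1}$, and it may be differentiated under the expectation. Moreover,*
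$$|\mu'(y)u|\le\|u\|_\infty,\qquad|(\mu'(y)-\mu'(y'))u|\le(8/\delta)\|y-y'\|_\infty\|u\|_\infty .$$

*Proof.* The minimizing index $\iota(y)$ is almost surely unique. Dominated convergence gives $\mu'(y)u=\mathbb E\,u_{\iota(y)}$.

Let $\theta=\|y-y'\|_\infty$ and $R_j=\min_{l>j}(y_l+\zeta_l)-(y_j+\zeta_j)$. If $\iota(y)=j<\iota(y')$, then $0<R_j\le2\theta$ almost surely. Condition on all the variables except $E_{j+1}$. This determines whether $j$ beats the earlier indices, and it makes $R_j$ equal to $\delta E_{j+1}$ plus a constant. For the exponential law, the conditional probability of $0<R_j\le2\theta$ is at most $2\theta/\delta$ times that of $R_j>0$. Therefore
$$\mathbb P(\iota(y)=j<\iota(y'))\le(2\theta/\delta)\,\mathbb P(\iota(y)=j).$$
Summing over $j$ and exchanging $y$ and $y'$ gives $\mathbb P(\iota(y)\ne\iota(y'))\le4\theta/\delta$, which proves the last inequality. ∎

We now define the mapping. Fix integers $k>J\ge0$ and $0=k_0<k_1<\dots<k_r=k$ with $r\le J+1$, and put
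$$\delta=\frac1{16(J+1)},\qquad\beta=\frac1{100k^{3/2}},\qquad\eta=\frac{\delta}{800k^2}.\tag{2}$$
For $\xi\in\Re^k$, with the convention $\xi_0=1$, let $\gamma_0=1$ and
$$\gamma_i=\min\{\gamma_{k_j},\ \xi_i+\zeta_{j+1}\}\quad\text{for }k_j<i\le k_{j+1},\qquad G_i(\xi)=\mathbb E\,\gamma_i .\tag{3}$$
Each $G_i$ is a function of the type in Lemma 4.1, with arguments $\xi_{k_0},\dots,\xi_{k_j},\xi_i$.

A small correction is needed because $\xi(x)$ is only approximately a staircase. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For a vector $w$ of any length, let $N(w)=\chi(|w|/\delta)w$. The Jacobian $N'(w)$ is symmetric and positive semidefinite, and it equals $I$ when $|w|\ge\delta/2$. In the Euclidean norm, $N'$ is bounded by $c$ and is Lipschitz continuous with constant $c/\delta$.

Call $B_j=\{k_j,\dots,k_{j+1}\}$, $0\le j<r$, the *blocks*. Every index lies in at most two of them. Given vectors $f_1,\dots,f_k$, set $f_0=0$ and
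$$F(x)=\sum_{i=1}^k\big(G_i(\xi)-G_{i-1}(\xi)\big)f_i+\beta\sum_{j=0}^{r-1}\sum_{i\in B_j}N_i(\xi_{B_j})f_i,\qquad\xi=\xi(x).\tag{4}$$

**Proposition 4.2.** *Suppose that* (D1) *and* (D2) *hold with $\eta$ given by* (2)*. Then $F$ is continuously differentiable on $\Re^n$, and*

(a) *$F$ is monotone on $C$;*

(b) *$L(F)\le c_2$ and $H(F)\le c_2(J+1)$;*

(c) *$\mathrm{wgap}(x)\ge1/70$ for every $x\in C$ with $\xi_k(x)=0$.*

*Proof.* Continuous differentiability follows from Lemma 4.1.

(a) Fix $x\in C$ and $d\in\Re^n$. Let $\xi=\xi(x)$ and $u=\xi(d)$, with $u_0=0$. We prove the stronger inequality
$$\langle F'(x)d,d\rangle\ge\tfrac12\big(G_k'(\xi)u\big)^2 .\tag{5}$$
Call a block *active* if $|\xi_{B_j}|\ge\delta/2$. Let $\bar u$ be the largest $|u_i|$ with $i$ in an active block. The second sum in (4) contributes at least $\beta\bar u^2$ to the left-hand side of (5). The first contributes
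$$\mathbb E\sum_{i=1}^k(\dot\gamma_i-\dot\gamma_{i-1})u_i,$$
where $\dot\gamma_i$ is the derivative of $\gamma_i$ in the direction $u$, which exists almost surely.

For $k_j<i\le k_{j+1}$, say that $i$ *wins* if $\xi_i+\zeta_{j+1}<\gamma_{k_j}$. Then $\dot\gamma_i=u_i$ if $i$ wins, and $\dot\gamma_i=\dot\gamma_{k_j}$ otherwise. Since $\gamma_{k_j}\le\xi_{k_j}+\zeta_j$, a winning index satisfies $\xi_{k_j}-\xi_i>\delta$, so that $B_j$ is active. In particular $|\dot\gamma_i|\le\bar u$ for all $i$.

Consider the inequality
$$(\dot\gamma_i-\dot\gamma_{i-1})u_i\ge\tfrac12(\dot\gamma_i^2-\dot\gamma_{i-1}^2).\tag{6}$$
It holds if $i$ wins, because then $u_i=\dot\gamma_i$. If $i$ does not win, and either $i-1=k_j$ or $i-1$ does not win, then both sides vanish.

In the remaining case $i-1>k_j$ wins and $i$ does not. Then $B_j$ is active, and (6) fails by at most $4\bar u^2$. This case requires
$$\xi_{i-1}<\gamma_{k_j}-\zeta_{j+1}\le\xi_i .$$
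Given $E_1,\dots,E_j$, the variable $\zeta_{j+1}$ has density at most $1/\delta$. The probability of this case is therefore at most $\max\{\xi_i-\xi_{i-1},0\}/\delta$. By (D1), these probabilities add up to at most $2\sqrt k\,\eta/\delta$.

Summing (6) over $i$ and using $\dot\gamma_0=0$, we find
$$\langle F'(x)d,d\rangle\ge\tfrac12\mathbb E\,\dot\gamma_k^2+\big(\beta-8\sqrt k\,\eta/\delta\big)\bar u^2 .$$
The last term vanishes by (2), and Jensen's inequality gives (5).

(b) By (D1), if $d\in C-C$, $u=\xi(d)$ and $u_{k+1}=0$, then
$$\|u\|_\infty\le2,\qquad|u|\le2\sqrt k,\qquad\sum_{i=1}^k|u_i-u_{i+1}|\le2+4\sqrt k\,\eta\le3 .\tag{7}$$
Let also $d'\in C-C$ and $u'=\xi(d')$. After summation by parts, the first sum in (4) contributes $\sum_{i=1}^k(G_i'(\xi)u)(u'_i-u'_{i+1})$ to $\langle F'(x)d,d'\rangle$. By Lemma 4.1 and (7), it adds at most $6$ to $L(F)$ and at most $96/\delta$ to $H(F)$. By (7) and the bounds on $N'$, the second sum adds at most $c\beta k$ to $L(F)$ and at most $c\beta k^{3/2}/\delta$ to $H(F)$.

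(c) Let $x^*$ be as in (D2), and let $y=(x+x^*)/2$. Since $\xi_i(x^*)\ge1-\eta$ and $\zeta_1\ge\delta>\eta$, all the $G_i$ equal $1$ at $\xi(x^*)$. So only the second sum in (4) is present at $x^*$, and
$$|\langle F(x^*),y-x^*\rangle|\le2\beta\cdot2\sqrt k\cdot\sqrt k\le1/25 .$$
On the other hand,
$$G_k(\xi(y))\le\xi_k(y)+\mathbb E\,\zeta_r\le(1+\eta)/2+1/8\le2/3 .$$
Integrate (5) along the segment from $x^*$ to $y$. By the Cauchy-Schwarz inequality,
$$\langle F(y)-F(x^*),y-x^*\rangle\ge\tfrac12\big(G_k(\xi(y))-1\big)^2\ge1/18 .$$
Since $x-y=y-x^*$, we conclude that $\mathrm{wgap}(x)\ge\langle F(y),x-y\rangle\ge1/18-1/25>1/70$. ∎

We can now prove the main result.

**Theorem 4.3.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $J,M\ge0$ be integers and $k=J+M+1$. For every $n\ge c_1k^9$ there is a polytope $C\subset\Re^n$ for which the following holds. For every $H>0$ and every deterministic method that makes at most $J$ Jacobian calls and $M$ line calls, there is a continuously differentiable $F$, monotone on $C$, with $L(F)\le H$ and $H(F)\le H$, for which the returned point $\bar x$ satisfies*
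$$\mathrm{wgap}(\bar x)\ge\frac{c_0H}{J+1}.$$
*If $n\ge(c_1k)^{4k}$, one may take $C=\Delta_n$.*

*Proof.* The tolerance in (2) is at least $1/(12800k^3)$. For $c_1$ large enough, Lemma 3.2 provides a polytope of depth $k$ at this tolerance. Under the second assumption on $n$, Lemma 3.1 shows that $\Delta_n$ has this depth. We shall use the mapping (4) multiplied by $H/(c_2(J+1))$. This factor is fixed in advance, and we omit it below. Adding dummy line calls, we may assume that there are exactly $k-1$ calls.

We construct $F$ while the method runs. At call $t$, let $V_t$ be the span of all points and directions submitted so far, including those of call $t$. Choose $f_t\perp V_t$ by the strategy in the definition of depth. Declare $t$ to be one of the indices $k_j$ if and only if call $t$ is a Jacobian call. At the end, let $V_k$ be spanned by $V_{k-1}$ and $\bar x$, and choose $f_k$. There are at most $J+1$ blocks, as required.

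We must show that the answer to call $t$ is determined by the choices made up to that time. Let $k_j<t\le k_{j+1}$. Whatever happens later,
$$\xi_l=0\ \text{ on }V_t\quad\text{for all }l\ge t .\tag{8}$$
Note also that $G_i$ depends only on $\xi_1,\dots,\xi_i$ and on the block ends smaller than $i$.

Suppose that call $t$ is a line call at $(x,d)$. The whole line lies in $V_t$. Since the offsets increase, (3) and (8) show that on this line
$$\gamma_l=\min\{\gamma_{k_j},\zeta_{j+1}\}=\gamma_t\quad\text{for all }l\ge t .$$
Thus the first sum in (4) stops at $i=t$. In the second sum the terms with $i\ge t$ vanish, and the others involve only $\xi_0,\dots,\xi_{t-1}$ and the block ends smaller than $t$. Hence both sums are determined on the line.

As for $F'(x)^\top d$, the second sum has a symmetric Jacobian, so its contribution is its derivative along the line. The contribution of the first sum is the gradient of $\sum_i(G_i-G_{i-1})\langle f_i,d\rangle$. By (8), only the terms with $i<t$ occur here, and they are determined.

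Suppose that call $t$ is a Jacobian call at $x$, so that $t=k_{j+1}$. By (8), $|(\xi_t,\dots,\xi_k)|<\delta/4$ on a neighbourhood of $x$. There, for $l>t$ and $j'>j+1$,
$$\xi_l+\zeta_{j'}>\xi_t+\zeta_{j+1}\ge\gamma_t ,$$
so that $\gamma_l=\gamma_t$ for all $l>t$. On the same neighbourhood, $N$ vanishes on all blocks after $B_j$. Hence $F$ coincides near $x$ with a mapping built from $f_1,\dots,f_t$ and $k_1,\dots,k_{j+1}$ alone. This determines $F(x)$ and $F'(x)$.

All answers are therefore correct for the final mapping, and the method applied to it returns $\bar x$. Since $\xi_k(\bar x)=0$, Proposition 4.2 gives the assertion with $c_0=1/(70c_2)$. ∎

Together with Proposition 2.1, this shows that the best error a deterministic method can guarantee on these sets lies between $c_0H/(J+1)$ and $2H/(J+2)$, for $J\ge1$. The upper bound is attained without any line calls.

## 5 AFFINE PROBLEMS AND MATRIX GAMES

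One Jacobian call solves an affine problem exactly. We next show that no dimension-independent number of line calls can substitute for it.

**Theorem 5.1.** *Let $C$ have depth $k$ at tolerance $\eta=1/30$. For every deterministic method that makes no Jacobian calls and fewer than $k$ line calls, there is an affine $F$ with a skew-symmetric matrix and $L(F)\le10$, for which the returned point satisfies $\mathrm{wgap}(\bar x)\ge4/5$. For large $n$, this applies with $k\ge c\sqrt{n/\ln n}$ to some polytope in $\Re^n$, and with $k\ge c\ln n$ to $\Delta_n$.*

*Proof.* Choose $V_t$ and $f_t$ as in the proof of Theorem 4.3, and let
$$F(x)=Ax-f_1,\qquad A=\sum_{i=1}^{k-1}\big(f_if_{i+1}^\top-f_{i+1}f_i^\top\big).$$
By (8), the restriction of $A=-A^\top$ to $V_t$ is determined by $f_1,\dots,f_t$. So all calls can be answered consistently.

We have $\langle Ad,d'\rangle=\omega(\xi(d),\xi(d'))$, where
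$$\omega(u,v)=\sum_{i=1}^k(u_{i+1}-u_{i-1})v_i,\qquad u_0=u_{k+1}=0 .$$
This form is skew-symmetric and satisfies $|\omega(u,v)|\le2|u||v|$. For a staircase $s$ it also satisfies $|\omega(s,v)|\le4\|v\|_\infty$. By (D1), for $d\in C-C$ the vector $\xi(d)$ is within $2\eta$ of a difference of two staircases. Hence $L(F)\le8(1+2\eta)+16\eta+8\eta^2\le10$.

Write $\xi(x^*)=\mathbf 1+e$. Since $\omega(\mathbf 1,v)=v_1-v_k$ and $\xi_k(\bar x)=0$,
$$\langle F(x^*),\bar x-x^*\rangle=\xi_1(x^*)+\omega(e,\xi(\bar x))\ge1-5\eta-2\eta^2\ge4/5 .\tag{9}$$
The values of $k$ come from Lemmas 3.1 and 3.2. ∎

A skew-symmetric matrix $K$ defines a zero-sum game with value zero. A strategy $x\in\Delta_n$ is *$\varepsilon$-optimal* if $x^\top Ky\le\varepsilon$ for all $y\in\Delta_n$. If the entries of $K$ lie in $[-1,1]$, Mirror-Prox finds such a strategy with $O(\varepsilon^{-1}\ln n)$ matrix-vector products [20].

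**Corollary 5.2.** *For large $n$, a deterministic method that finds a $1/10$-optimal strategy for every such $K$ needs at least $c\ln n$ matrix-vector products in the worst case.*

*Proof.* In the preceding proof take $C=\Delta_n$ and $K=(A-f_1\mathbf 1^\top+\mathbf 1f_1^\top)/6$. Products with $K$ are determined by $f_1$ and by products with $A$. By (D1), the entries of $A$ are at most $4(1+\eta)+4\eta+2\eta^2$ in absolute value, and two coordinates of $f_1$ differ by at most $1+2\eta$. Thus the entries of $K$ lie in $[-1,1]$. By (9), $\bar x^\top Kx^*\ge2/15$. ∎

For games, the obstruction survives randomization. We mask the chain by Gaussian noise, a device used for eigenvector problems in [23].

**Proposition 5.3.** *For large $n$, a randomized method that finds a $1/10$-optimal strategy with probability greater than $1/2$ for every such $K$ needs at least $c\ln n/\ln\ln n$ matrix-vector products in the worst case.*

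*Proof.* Attach orthonormal vectors $g_v$ to the words of length $0,\dots,k$ over $m$ letters. Let $X$ be the matrix with columns $X_a=\sum_{i=0}^kg_{a|i}$, indexed by the $m^k$ words of length $k$. Choose such a word $b$ uniformly at random. Let $W$ be an independent skew-symmetric matrix with independent standard normal entries above the diagonal, and put
$$A_t=\sum_{i=0}^{t-1}\big(g_{b|i}g_{b|i+1}^\top-g_{b|i+1}g_{b|i}^\top\big),\qquad K=\tfrac45X^\top(A_k+\sigma W)X .$$
If $\ell(a)$ is the length of the common prefix of $a$ and $b$, then $X_a^\top A_kX_{a'}=\operatorname{sign}(\ell(a')-\ell(a))$. Each $X_a^\top WX_{a'}$ is centred normal with variance at most $(k+1)^2$.

Take $\sigma=c/(k^{3/2}\sqrt{\ln m})$ with $c$ small. By a union bound, with probability at least $9/10$ all entries of $\sigma X^\top WX$ lie in $[-1/4,1/4]$. In this event the entries of $K$ lie in $[-1,1]$, and a strategy $x$ with $x_b\le1/4$ loses at least $2/5$ against $b$.

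Fix the random choices of a method that makes $k-1$ products. We may grant it products with $A_k+\sigma W$, and we may assume that its query vectors $d_1,\dots,d_{k-1}$ are orthonormal. Let $\Pi_t$ be the projection onto the orthogonal complement of $d_1,\dots,d_t$. By skew-symmetry, the new information at step $t$ is $\Pi_t(A_k+\sigma W)d_t$. The law of $W$ is orthogonally invariant. Hence, given $b$ and the past, this vector is normal with mean $\Pi_tA_kd_t$ and covariance $\sigma^2\Pi_t$.

Let $\mathbb P$ be the joint law of $b$ and these vectors. Let $\mathbb Q$ be the law obtained when the mean at step $t$ is replaced by $\Pi_tA_td_t$. Under $\mathbb Q$, the letters $b_t,\dots,b_k$ are uniform and independent of $d_t$ and of the earlier letters. Therefore
$$\mathbb E_{\mathbb Q}|(A_k-A_t)d_t|^2\le4\,\mathbb E_{\mathbb Q}\sum_{i\ge t}\langle g_{b|i},d_t\rangle^2\le4/m .$$
By the chain rule, the Kullback-Leibler divergence of $\mathbb Q$ with respect to $\mathbb P$ is at most $2k/(m\sigma^2)$. Likewise $\mathbb E_{\mathbb Q}\,\bar x_b\le1/m$. The inequalities of Markov and Pinsker give
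$$\mathbb P(\bar x_b>1/4)\le4/m+\sqrt{k/(m\sigma^2)} .$$
This is at most $1/10$ if $m$ is a sufficiently large constant multiple of $k^5$.

So with probability at least $4/5$ the matrix is admissible and the method fails. Averaging over the random choices of the method, we find an admissible matrix on which it fails with probability at least $4/5$. Strategies can be duplicated to reach any $n\ge m^k$, which gives the assertion. ∎

## 6 CONCLUDING REMARKS

Measured in the geometry of the feasible set, the damped Josephy-Newton method uses the smallest possible number of Jacobians, up to a constant factor, among deterministic methods with dimension-independent complexity. No linesearch, proximal correction, quasi-Newton update or Krylov iteration can lower this number in the worst case. This separates monotone variational inequalities from convex minimization, where function gradients alone suffice on every set.

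The results have several limits. They count calls and not arithmetic operations. Theorem 4.3 is proved only for deterministic methods, and Proposition 5.3 covers randomization only for affine problems. The exponent $9$ in Theorem 4.3 has not been optimized. At fixed accuracy, the worst-case number of line calls that a deterministic method needs for an affine problem lies between $\Omega(\sqrt{n/\ln n})$ and $O(n^{2/3})$, and we do not know its true order. Finally, local rates at nonisolated solutions, which are also raised in [24], are not treated here; see [17] for recent results.
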